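\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\sz}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Convergence Rates for Fr\'echetFlow by Repeated Pairing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fr\'echetFlow generates random objects in a metric space from their distances to a set of landmarks. Zhou, Cui and M\"uller obtained its Wasserstein convergence rate under covering and moment conditions. Their proof cuts the support into shells, builds nested partitions of each shell and transports mass through this hierarchy. We prove the same theorem without partitioning the space. The key step matches two samples by pairing nearby points: a pair from different samples is matched, while a pair from the same sample is merged and enters the next round. The cost of this procedure is controlled by a pigeonhole bound for closest pairs and by the fact that a pair merges with probability at most one half. The argument applies directly to unbounded supports and gives all three rate regimes, including the logarithmic factor in the critical case. We also give short proofs of the error bounds on which the rate theorem rests, with the original constants.
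\end{abstract}

\section{Introduction}

\subsection{General framework and overview}
Data such as trees, networks and probability distributions lie in metric spaces that may have no linear or smooth structure. The Fr\'echetFlow method of \citet{zcm} generates such data by encoding each observation through its distances to $k$ landmarks, learning the law of the encoded vectors and mapping new vectors back to objects. The theory of that paper culminates in its Theorem~3.9, which we take as its main theorem. For $n$ observations and a support with covering exponent $s$, it bounds the expected Wasserstein error by
\[
C\{r_n(s)+k^{-1/s}\}+\text{expected fitting error},
\]
where $r_n(s)$ is $n^{-1/4}$, $n^{-1/4}\{\log(1+n)\}^{1/2}$ or $n^{-1/s}$ according as $s<4$, $s=4$ or $s>4$.

The difficult part is to show that the empirical law converges to the target at rate $r_n(s)$. This part cannot be bypassed, since a generator with $k=n$ that resamples the observations has no fitting error. Our main contributions are the following.
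\begin{itemize}[leftmargin=*,itemsep=4pt,topsep=4pt]
\item We derive the empirical rate from a pairing procedure on a finite set of points. The original argument needs shells, nested partitions, a transport inequality for those partitions, conditional laws on the shells, a coupling of the mass left over between shells, variance bounds for cell counts and a choice of partition depth. None of these is used here.
\item We prove the general error bound and the bound for medoid landmarks, which are Theorems~3.1 and~3.7 of \citet{zcm}, in one paragraph each. Reading off a single coordinate of the encoded vector replaces their construction of a conditional law of the object given that vector.
\item We obtain the landmark term $k^{-1/s}$ from one pointwise inequality, with no allocation of centers to shells and no separate tail estimate.
\end{itemize}
The results are known, and what is new is the proof. Besides the inequalities of Markov, Jensen, Cauchy--Schwarz and Minkowski, the proof of the rate theorem uses one outside fact: the 2-Wasserstein distance on a Polish space satisfies the triangle inequality \citep[Chapter~6]{villani}.

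\subsection{Related work}
Bounds for empirical measures based on partitions at many scales go back to \citet{dudley}. They were developed for metric spaces by \citet{blg} and \citet{wb}, and for Euclidean spaces by \citet{dss} and \citet{fg}. The counterpart for two samples matches points within cells and passes the surplus to larger cells \citep{bb}. Unbounded supports are usually treated by a second decomposition into bounded pieces. In this way \citet[Corollary~3.3]{sh} obtain the rate $r_n(s)$ on Polish spaces under a similar covering condition. The same two decompositions underlie the concentration bounds of \citet{dfm} and the proof in \citet[Section~S.2.8]{zcm}.

Short Fourier proofs are available on the cube and the torus \citep{bl,divol}, but they depend on that structure. For general metric spaces, \citet[Theorem~1.6 and Corollary~1.14]{boe} bounds the empirical error by a dyadic sum of quantization errors. This is the closest result in form to our inequality \eqref{eq:cost}. It adds distances across scales, whereas \eqref{eq:cost} adds squared distances. At $s=4$ it therefore gives a factor $\log n$ where the rate theorem requires $(\log n)^{1/2}$.

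Several of our ingredients are borrowed. Packing bounds for the greedy pairing of points in a cube appear in \citet{avis}. Separating pairs of coin tosses into equal and unequal pairs is the device of \citet{vn} for extracting fair bits, and reusing the equal pairs in a further round is part of the iteration studied by \citet{peres}. The passage to two samples is standard; see \citet[Lemma~2.6]{boe}. Lemma~\ref{lem:quant} is a version of Pierce's lemma \citep[Section~6]{gl}, proved with covers of dyadic balls as in \citet{zcm}. The factor two lost by moving a center to an observation is folklore in clustering. We are not aware of an earlier use of repeated pairing and merging to prove empirical Wasserstein rates.

\section{Preliminaries and landmark representation}
We keep the notation of \citet{zcm}. Let $Y_1,\ldots,Y_n$ be iid with Borel law $P$ on a metric space $(\M,d)$, and let $P_n=n^{-1}\sum_i\delta_{Y_i}$.

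\begin{assumption}\label{ass:law}
The space $(\M,d)$ is complete and separable, and $P$ has a finite second moment.
\end{assumption}

The distance $W_2(\mu,\nu)$ is the infimum of the root mean squared distance between $U$ and $V$ over all couplings of $U\sim\mu$ and $V\sim\nu$. The ground metric is $d$ on $\M$ and the supremum norm on $\R^k$. For a finite nonempty set $A\subset\M$, put
\[
q_2(P,A)=\{\E_P\dist(Y,A)^2\}^{1/2},\qquad
\varepsilon_k(P)=\inf_{1\le|A|\le k}q_2(P,A).
\]

Landmarks $L=(\ell_1,\ldots,\ell_k)$ define the encoding $\phi_L(y)=(d(y,\ell_j))_{j\le k}$. A generator consists of a probability law $Q$ on $\R^k$ and a measurable reconstruction map $D:\R^k\to\M$. Its output law is the pushforward $D_\#Q$, and its fitting errors are
\[
e_Q(D)=\bigl\{\E_{Z\sim Q}\norm{\phi_L(D(Z))-Z}_\infty^2\bigr\}^{1/2},\qquad
\delta=W_2(Q,(\phi_L)_\#P),\qquad
\delta_n=W_2(Q,(\phi_L)_\#P_n).
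\]
Both $\delta$ and $\delta_n$ are finite whenever $Q$ has a finite second moment. For $1\le k\le n$, we call $L$ a set of $k$ empirical medoids if it minimizes $q_2(P_n,L)$ among all selections of $k$ observations. In that setting, $Q$ and $D$ may depend on the sample and on further fitting randomness.

\section{Theoretical properties}
All proofs are in Section~\ref{app:proofs} of the Supplement.

\subsection{From representation error to object error}
The first bound holds for arbitrary landmarks.

\begin{theorem}[{\citealp[Theorem~3.1]{zcm}}]\label{thm:transfer}
Under Assumption~\ref{ass:law}, every generator with finite $e_Q(D)$ and $\delta$ satisfies
\[
W_2(D_\#Q,P)\le e_Q(D)+\delta+2q_2(P,L).
\]
\end{theorem}

The encoding records the distance from an object to a landmark exactly. We therefore compare both $D_\#Q$ and $P$ with a law carried by the landmarks.

\subsection{Medoid landmarks and consistency}
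For empirical medoids, the landmark term is controlled by the quantization and sampling errors.

\begin{theorem}[{\citealp[Theorem~3.7]{zcm}}]\label{thm:medoid}
Under Assumption~\ref{ass:law}, let $L$ be a set of $k$ empirical medoids. Every generator with finite $e_Q(D)$ and $\delta_n$ satisfies
\begin{equation}\label{eq:medoid}
W_2(D_\#Q,P)\le5W_2(P_n,P)+4\varepsilon_k(P)+e_Q(D)+\delta_n.
\end{equation}
\end{theorem}

Along deterministic $k=k_n\to\infty$, the first two terms vanish almost surely and in mean. The generator is then consistent in probability, almost surely or in mean, provided $e_Q(D)+\delta_n\to0$ in the same sense.

\subsection{Rates of convergence}
Let $B(o,R)$ be the closed ball of radius $R$ about $o$. Let $N(A,\epsilon)$ be the least number of closed balls of radius $\epsilon$, centered in $A$, that cover $A$.

\begin{assumption}\label{ass:rates}
For some $o\in\M$, $s>0$, $q>4$ and finite $C_0,M_q$, we have $\E_Pd(Y,o)^q\le M_q$ and
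\begin{equation}\label{eq:cover}
N(\supp P\cap B(o,R),\epsilon)\le C_0(R/\epsilon)^s,\qquad R\ge1,\quad0<\epsilon\le R.
\end{equation}
\end{assumption}

From now on, $C$ stands for constants that depend only on $C_0,s,q,M_q$, and
\[
r_n(s)=\begin{cases}n^{-1/4},&s<4,\\ n^{-1/4}\{\log(1+n)\}^{1/2},&s=4,\\ n^{-1/s},&s>4.\end{cases}
\]

\begin{theorem}[{\citealp[Theorem~3.9]{zcm}}]\label{thm:rates}
Under Assumptions~\ref{ass:law} and~\ref{ass:rates}, let $1\le k\le n$ and let $L$ be a set of $k$ empirical medoids. If $\E\{e_Q(D)+\delta_n\}<\infty$, then
\[
\E W_2(D_\#Q,P)\le C\{r_n(s)+k^{-1/s}\}+\E\{e_Q(D)+\delta_n\},
\]
where expectations are over the sample and the fitting randomness.
\end{theorem}

The sampling term comes from the following bound.

\begin{proposition}\label{prop:emp}
Under Assumptions~\ref{ass:law} and~\ref{ass:rates}, $\E W_2(P_n,P)^2\le Cr_n(s)^2$ for all $n\ge1$.
\end{proposition}

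The pairing proof also explains the threshold $s=4$. From one round to the next, the size of the merged groups doubles, while their expected number falls by a factor of at least four. Pairing $m$ points in a bounded set costs at most of order $m^{1-2/s}$ when $s>2$. The bounds for successive rounds thus have ratio $2\cdot4^{-(1-2/s)}$, which equals one exactly at $s=4$.

\section{Discussion}
The proof separates the geometry from the sampling fluctuations. Inequality \eqref{eq:cost} reduces the matching of two samples to the pairing of unlabeled points, and it uses no covering condition. Covering numbers enter the sampling bound only through Lemma~\ref{lem:pair}, a deterministic statement about finitely many points.

The tails are handled by letting the point closer to $o$ represent a merged pair. For $s>4$, the proof of Proposition~\ref{prop:emp} needs only $q>2s/(s-2)$, which is the moment threshold found by \citet{fg} and \citet{sh}. We have not tried to optimize constants. The oracle inequality for fitting the reconstruction map, Theorem~3.5 of \citet{zcm}, plays no role in the rate theorem and is not treated here.

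\clearpage
\begin{center}\large\bfseries SUPPLEMENTARY MATERIAL\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs}\label{app:proofs}
All ties are broken by index, so that the selections below are measurable. Under Assumption~\ref{ass:rates} we write $\sz y=\max\{1,d(y,o)\}$, and note that $\E_P\sz Y^q\le1+M_q$.

\subsection{Proof of Theorem~\ref{thm:transfer}}
For $z\in\R^k$, let $T(z)=\ell_j$, where $z_j$ is the smallest coordinate of $z$. Then $T(\phi_L(y))$ is a landmark nearest to $y$. Hence the law $\lambda$ of $T(\phi_L(Y))$, for $Y\sim P$, satisfies $W_2(\lambda,P)\le q_2(P,L)$.

Let $(Z,Z^\star)$ be any coupling of $Q$ and $(\phi_L)_\#P$, so that $T(Z^\star)\sim\lambda$. The distance from $D(Z)$ to $T(Z^\star)$ is the coordinate of $\phi_L(D(Z))$ at which $Z^\star$ is smallest. Therefore
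\[
d(D(Z),T(Z^\star))\le\norm{\phi_L(D(Z))-Z}_\infty+\norm{Z-Z^\star}_\infty+\min_jZ_j^\star.
\]
The last term is distributed as $\dist(Y,L)$. Taking root mean squares and then the infimum over couplings gives $W_2(D_\#Q,\lambda)\le e_Q(D)+\delta+q_2(P,L)$. The triangle inequality finishes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:medoid}}
Let $1\le|A|\le k$, and for $a\in A$ let $b(a)$ be an observation nearest to $a$. For every $i$,
\[
d(Y_i,b(a))\le d(Y_i,a)+d(a,b(a))\le2d(Y_i,a).
\]
The medoids do at least as well as $b(A)$, and $\dist(\cdot,A)$ is 1-Lipschitz, so
\[
q_2(P_n,L)\le2q_2(P_n,A)\le2q_2(P,A)+2W_2(P_n,P).
\]
Take the infimum over $A$, apply Theorem~\ref{thm:transfer} with target $P_n$, and add $W_2(P_n,P)$ by the triangle inequality. This gives \eqref{eq:medoid}.\hfill$\square$

\medskip
The consistency statement after the theorem, which the rates do not require, follows by the usual argument. Separability and dominated convergence give $\varepsilon_k(P)\to0$. If $\pi$ maps each point to a nearest point of a finite set $A$, then
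\[
W_2(P_n,P)\le q_2(P_n,A)+W_2(\pi_\#P_n,\pi_\#P)+q_2(P,A).
\]
By the strong law, the right side tends almost surely to $2q_2(P,A)$, which can be made arbitrarily small. Thus $W_2(P_n,P)\to0$ almost surely. The sequence is bounded in $L^2$, so it also converges in mean.

\subsection{Proof of Theorem~\ref{thm:rates}}
The landmark term is bounded by the following lemma.

\begin{lemma}\label{lem:quant}
Under Assumptions~\ref{ass:law} and~\ref{ass:rates}, $\varepsilon_k(P)\le Ck^{-1/s}$ for all $k\ge1$.
\end{lemma}

The fitting errors are finite almost surely, so \eqref{eq:medoid} applies. Take expectations, and use Lemma~\ref{lem:quant} together with the bound $\E W_2(P_n,P)\le Cr_n(s)$ that follows from Proposition~\ref{prop:emp}.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:emp}}
We may assume that $1/s+1/q<1/2$. Since $q>4$, this holds for $s\ge4$ and for $s$ slightly below four. A smaller $s$ can be raised to such a value, which preserves \eqref{eq:cover} and leaves $r_n(s)$ unchanged. The function
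\[
\psi(u)=\min\{u,u^{1-2/s}\},\qquad u\ge0,
\]
is then increasing and concave, with $\psi(Ku)\le K\psi(u)$ for $K\ge1$.

The \emph{cost} of a collection of pairs of points is the sum of their squared distances. The \emph{greedy pairing} of an even number of points repeatedly removes a closest pair.

\begin{lemma}\label{lem:pair}
Suppose that \eqref{eq:cover} holds and $1/s+1/q<1/2$. For any even number of points $x_i\in\supp P$, not necessarily distinct, the greedy pairing has cost at most $C\psi(\sum_i\sz{x_i}^q)$.
\end{lemma}

\paragraph{Two samples.}
Draw $X_1,\ldots,X_{2n}$ iid from $P$. Independently, color a uniformly chosen set of $n$ indices red and the others blue. Listed in order of index, the red points $Y_1,\ldots,Y_n$ and the blue points $Y_1',\ldots,Y_n'$ are independent iid samples from $P$. For any random matching $\sigma$ of red points to blue points, the conditional mean of $n^{-1}\sum_i\delta_{(Y_i,Y'_{\sigma(i)})}$ given $Y_1,\ldots,Y_n$ has marginals $P_n$ and $P$. Hence
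\begin{equation}\label{eq:two}
\E W_2(P_n,P)^2\le n^{-1}\E\operatorname{cost}(\sigma).
\end{equation}

\paragraph{The matching.}
We build $\sigma$ in rounds $h=0,1,\ldots$. At the start of round $h$, the unmatched points form groups of size $2^h$. Each group has a single color, and one of its points is its leader. Initially each point is its own group. Equally many red and blue points remain unmatched, so there are equally many red and blue groups. Pair the leaders greedily, ignoring colors, and let $c_h$ be the cost of this pairing. Treat each pair of groups as follows.
\begin{itemize}[itemsep=2pt,topsep=4pt]
\item If the colors differ, match the two groups point by point, in any order, and remove them.
\item If the colors agree, merge the groups. Of the two leaders, keep the one closer to $o$.
\end{itemize}
Group sizes double, so after finitely many rounds every point is matched. In later rounds $c_h=0$.

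\paragraph{The cost of one round.}
Let $\F_h$ be generated by $X_1,\ldots,X_{2n}$ and the record of which pairs merged before round $h$. It determines the groups, leaders and pairs of round $h$. Given $\F_h$, the coloring of these groups is uniform among the balanced colorings, that is, those with equally many red and blue groups. This is true for $h=0$, and it passes from one round to the next. Indeed, once the merging pairs are specified, every balanced coloring of the merged groups arises in the same number of ways, with two choices for each removed pair. If there are $2m$ groups in round $h$, it follows that
\begin{equation}\label{eq:half}
\Pr(\text{a given pair merges}\mid\F_h)=\frac{m-1}{2m-1}\le\frac12.
\end{equation}

Let $\Phi_h$ be the sum of $\sz x^q$ over the leaders $x$ of round $h$. A pair that merges passes at most half of its contribution on to $\Phi_{h+1}$, and any other pair passes on nothing. Thus \eqref{eq:half} gives $\E\Phi_{h+1}\le\E\Phi_h/4$. Since $\E\Phi_0\le2n(1+M_q)$, Lemma~\ref{lem:pair} and Jensen's inequality yield
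\begin{equation}\label{eq:round}
\E c_h\le C\psi(\E\Phi_h)\le C\psi(n4^{-h}).
\end{equation}

\paragraph{Adding the rounds.}
Let $a_h(i)$ be the distance between the leader of the group of $X_i$ and the leader paired with it in round $h$. Set $a_h(i)=0$ if $X_i$ was matched earlier. Then $a_h(i)$ is $\F_h$-measurable and $\sum_ia_h(i)^2=2^{h+1}c_h$. Put $\rho(i)=\sum_ha_h(i)$. A merger in round $h$ moves the leader of $X_i$ by at most $a_h(i)$, so matched points satisfy $d(X_i,X_j)\le\rho(i)+\rho(j)$.

Let $h\le l$. By \eqref{eq:half}, the conditional probability given $\F_h$ that $X_i$ reaches round $l$ is at most $2^{-(l-h)}$. Since $a_l(i)$ vanishes outside this event, the Cauchy--Schwarz inequality gives
\[
\E\{a_h(i)a_l(i)\}\le\bigl\{2^{-(l-h)}\E a_h(i)^2\bigr\}^{1/2}\bigl\{\E a_l(i)^2\bigr\}^{1/2}
\le2^{-(l-h)/2}\,\frac{\E a_h(i)^2+\E a_l(i)^2}{2}.
\]
As $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$, expanding the square shows that $\E\rho(i)^2\le6\sum_h\E a_h(i)^2$. Consequently,
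\begin{equation}\label{eq:cost}
\E\operatorname{cost}(\sigma)\le2\sum_{i=1}^{2n}\E\rho(i)^2\le24\sum_{h\ge0}2^h\,\E c_h.
\end{equation}
Combining \eqref{eq:two}, \eqref{eq:round} and \eqref{eq:cost}, we obtain
\[
\E W_2(P_n,P)^2\le\frac Cn\sum_{h\ge0}2^h\psi(n4^{-h})
=Cn^{-2/s}\sum_{1\le2^h\le\sqrt n}2^{(4/s-1)h}+C\sum_{2^h>\sqrt n}2^{-h}.
\]
The second term is at most $Cn^{-1/2}$. The first is at most $Cn^{-1/2}$ for $s<4$, $Cn^{-1/2}\log(1+n)$ for $s=4$, and $Cn^{-2/s}$ for $s>4$. In each case the total is at most $Cr_n(s)^2$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:quant}}
Define $t>0$ by $C_0t^{-s}/(1-2^{-s})=k/2$. For each $R\in\{1,2,4,\ldots\}$ with $tR\le1$, use \eqref{eq:cover} to cover $\supp P\cap B(o,R)$ by at most $C_0(tR)^{-s}$ balls of radius $tR^2$. Let $A$ consist of $o$ and all their centers. Then $|A|\le\lfloor1+k/2\rfloor\le k$.

Given $y\in\supp P$, take the power of two $R$ with $\sz y\le R<2\sz y$. If $tR\le1$, some center is within $tR^2$ of $y$. Otherwise $d(y,o)\le R<tR^2$. In both cases
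\[
\dist(y,A)\le4t\sz y^2.
\]
Hence $\varepsilon_k(P)\le4t\{\E_P\sz Y^4\}^{1/2}\le Ck^{-1/s}$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:pair}}
Put $\Phi=\sum_i\sz{x_i}^q$. The empty family has cost zero, so we may suppose that $\Phi\ge2$. Consider a step at which $m\ge2$ points remain, and let $\eta$ be the distance of a closest pair among them. Since $m\le\Phi$, the radius $R=(2\Phi/m)^{1/q}$ is at least one. By Markov's inequality, more than $m/2$ of the remaining points lie in $B(o,R)$. In particular two of them do, so $\eta\le2R$.

If $\eta>0$, a ball of radius $\eta/3$ contains at most one remaining point, and \eqref{eq:cover} gives $m/2\le C_0(3R/\eta)^s$. Thus, whether or not $\eta$ is positive,
\[
\eta^2\le CR^2m^{-2/s}\le C\Phi^{2/q}m^{-2/q-2/s}.
\]
Since $2/q+2/s<1$, summing over $m\le\Phi$ bounds the cost by $C\Phi^{1-2/s}=C\psi(\Phi)$.\hfill$\square$

\end{document}
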